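\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\title{A short convergence proof for the\\ incremental cutting-plane method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence results of Sugishita, Grothey and McKinnon for the limited-memory incremental cutting-plane method.
The proof applies one elementary inequality twice and needs only one recent cut of each component.
It uses neither Lagrange multipliers nor projections.
It also gives somewhat stronger results: the step sizes need not be monotone, and the error bound for a constant step size depends on how often the components are evaluated, not on how long their cuts are kept.
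\end{abstract}

\section{Introduction}

This paper concerns the minimization of a sum of many convex functions over a convex set.
Cutting-plane methods \cite{CG,Kelley} approximate each component from below by a maximum of affine functions, called cuts.
Sugishita, Grothey and McKinnon \cite{SGM} studied a regularized variant in which an iteration evaluates only some of the components, and a cut is discarded after $W$ iterations.
Their main result has three parts \cite[Propositions 2.7--2.9]{SGM}: an error bound for a constant step size, asymptotic optimality for diminishing step sizes, and convergence of the iterates for square-summable step sizes.

Their proof, the only one we know of, turns the method into a subgradient method.
The subproblem is rewritten with one constraint per cut.
Slater's condition supplies multipliers, and the optimality conditions express the new iterate as a projected step along a weighted sum of old subgradients.
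The weights are unknown, so the error of every stored cut has to be estimated.
This leads to a one-step inequality, and for the three arguments that remain the reader is referred to Nedi\'c and Bertsekas \cite{NB}.

We show that this conversion can be left out.
A proximal step on any Lipschitz convex function satisfies the usual inequality of the subgradient method, and we apply this to the model as a whole.
With the current iterate as comparison point, the inequality says that steps are short.
A single recent cut per component therefore makes the model nearly exact at the current iterate, and further cuts can only raise it.
With a general comparison point, the same inequality then gives convergence.
We recover the three propositions and the one-step inequality of \cite{SGM} in full.
Since old cuts contribute no error, we also remove the growth of the bound with the memory size, a point left open there.

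The individual tools are known.
Lemma~\ref{lem_prox} is a standard consequence of the three-point inequality (see \cite{CT}).
Applying it directly to a model is the approach of Davis and Drusvyatskiy \cite{DD} and of Asi and Duchi \cite{AD}, and Lemmas 3.3 and 3.4 of \cite{AD} are the closest precedent for our argument.
The models in \cite{AD} must be exact at the current iterate, which fails here.
Bounding the error of outdated information by the distance travelled is familiar from \cite{NB,NBB} and is also done in \cite{SGM}.
Gao and Deng \cite{GD} combine it with the three-point inequality for delayed stochastic methods.
The passage from a one-step inequality to convergence is the classical quasi-Fej\'er argument, as in \cite{CL,NB}.
Our contribution is to arrange these tools into a short proof for this algorithm, and we prove each of them where it is used.
For other incremental or asynchronous bundle methods, see \cite{AF,ES,Fischer} and, for smooth components, \cite{CWBJ}.

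Section~\ref{sec_method} states the method and contains the entire proof.
Section~\ref{sec_example} shows by an example that the error bound has the right order, and Section~\ref{sec_conclusion} concludes.

\section{Cutting-plane methods}
\label{sec_method}

The problem to be solved is
\[
\min_{x \in X} \ f(x) = \sum_{i=1}^m f_i(x),
\]
under the same hypotheses as in \cite{SGM}.

\begin{assumption}
\label{ass_problem}
The set $X \subset \mathbb{R}^n$ is nonempty, closed and convex, and each $f_i : \mathbb{R}^n \to \mathbb{R}$ is convex.
For some $C > 0$, all subgradients of the $f_i$ at points of $X$ have Euclidean norm at most $C$.
\end{assumption}

Being finite and convex on $\mathbb{R}^n$, each $f_i$ is continuous and has a subgradient at every point.
Let $f^* \ge -\infty$ be the infimum of $f$ on $X$, let $X^*$ be the possibly empty set of minimizers, and put
\[
L = mC.
\]

\subsection{Algorithm}

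The following is Algorithm 2.2 of \cite{SGM}, with unlimited memory also allowed.

\begin{algo}
\label{algo}
Choose $x_0 \in X$, a memory size $W \in \{1, 2, \ldots\} \cup \{\infty\}$, step sizes $t_k > 0$ and index sets $I_k \subset \{1, \ldots, m\}$.
Iteration $k = 0, 1, \ldots$ has three steps.
\begin{enumerate}
\item For each $i \in I_k$, compute $f_i(x_k)$ and a subgradient $g_{k,i} \in \partial f_i(x_k)$.
\item Let $B_{k,i} = \{ l \in \{0, \ldots, k\} \mid l < W, \ i \in I_{k-l} \}$ be the set of ages of the stored cuts of $f_i$.
Form the model $\hat f_k = \sum_{i=1}^m \hat f_{k,i}$, where
\[
\hat f_{k,i}(x) = \max_{l \in B_{k,i}} \left\{ f_i(x_{k-l}) + g_{k-l,i}^T (x - x_{k-l}) \right\},
\]
or $\hat f_{k,i} = 0$ if $B_{k,i}$ is empty.
\item Set
\[
x_{k+1} = \arg\min_{x \in X} \left\{ \hat f_k(x) + \frac{1}{2t_k} \|x - x_k\|^2 \right\}.
\]
\end{enumerate}
\end{algo}

The function in step 3 is continuous and strongly convex, so it has exactly one minimizer on $X$.
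Convergence requires a condition on the schedule.

\begin{assumption}
\label{ass_schedule}
For some integer $D$ with $1 \le D \le W$, we have $I_k \cup \cdots \cup I_{k+D-1} = \{1, \ldots, m\}$ for all $k \ge 0$.
\end{assumption}

The setting of \cite{SGM} is the case $D = W$.

\subsection{Convergence analysis}

We begin with the inequality for a single proximal step.

\begin{lemma}
\label{lem_prox}
Let $h : \mathbb{R}^n \to \mathbb{R}$ be convex and $L$-Lipschitz, let $x \in \mathbb{R}^n$ and $t > 0$, and let $z$ minimize $\phi(u) = 2t\,h(u) + \|u - x\|^2$ over the convex set $X$.
Then, for all $y \in X$,
\[
\|z - y\|^2 \le \|x - y\|^2 - 2t \bigl( h(x) - h(y) \bigr) + t^2 L^2 .
\]
\end{lemma}

\begin{proof}
Let $0 < \theta < 1$.
Using the convexity of $h$ and expanding the square,
\[
\phi(z) \le \phi\bigl( (1-\theta) z + \theta y \bigr)
\le (1-\theta) \phi(z) + \theta \phi(y) - \theta (1-\theta) \|z - y\|^2 .
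\]
Subtract $\phi(z)$, divide by $\theta$ and let $\theta \to 0$ to get $\|z - y\|^2 \le \phi(y) - \phi(z)$.
The claim follows, since
\[
\phi(z) \ge 2t\,h(x) - 2tL \|z - x\| + \|z - x\|^2 \ge 2t\,h(x) - t^2 L^2 . \qedhere
\]
\end{proof}

The second lemma passes from the model to the objective.
The cost of doing so is
\[
e_k = L^2 \left( \frac{t_k}{2} + 2 \sum_{j=1}^{D-1} t_{k-j} \right),
\]
where step sizes with negative indices are taken to be zero.

\begin{lemma}
\label{lem_step}
Under Assumption~\ref{ass_problem}, let $k \ge 0$ and $D \ge 1$ be integers such that every $B_{k,i}$ contains an age $l < D$.
Then, for all $y \in X$,
\begin{equation}
\label{eq_step}
\|x_{k+1} - y\|^2 \le \|x_k - y\|^2 - 2t_k \bigl( f(x_k) - e_k - f(y) \bigr).
\end{equation}
\end{lemma}

Assumption~\ref{ass_schedule} guarantees the hypothesis for all $k \ge D - 1$.
For $D = W$ the hypothesis only asks that each $B_{k,i}$ be nonempty, and bounding the sum in $e_k$ by $W \max_{1 \le j \le W} t_{k-j}$ gives \cite[Lemma 2.6]{SGM}.

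\begin{proof}
Every cut is affine and $C$-Lipschitz, so every model is convex and $L$-Lipschitz.
By Lemma~\ref{lem_prox}, for all $s \ge 0$ and $y \in X$,
\begin{equation}
\label{eq_model}
\|x_{s+1} - y\|^2 \le \|x_s - y\|^2 - 2t_s \bigl( \hat f_s(x_s) - \hat f_s(y) \bigr) + t_s^2 L^2 .
\end{equation}
The choice $y = x_s$ gives $\|x_{s+1} - x_s\| \le t_s L$.

For each $i$, pick one $l \in B_{k,i}$ with $l < D$ and any $g \in \partial f_i(x_k)$.
Then
\begin{align*}
f_i(x_k) - \hat f_{k,i}(x_k)
&\le f_i(x_k) - f_i(x_{k-l}) - g_{k-l,i}^T (x_k - x_{k-l}) \\
&\le (g - g_{k-l,i})^T (x_k - x_{k-l})
\le 2CL \sum_{j=1}^{D-1} t_{k-j} .
\end{align*}
Summing over $i$ gives $\hat f_k(x_k) \ge f(x_k) - 2L^2 \sum_{j=1}^{D-1} t_{k-j}$.
Also $\hat f_k(y) \le f(y)$, because no $B_{k,i}$ is empty and each cut lies below its component.
Inserting these two bounds in \eqref{eq_model} with $s = k$ gives \eqref{eq_step}.
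\end{proof}

Constant and diminishing step sizes can now be treated together.

\begin{proposition}
\label{prop_values}
Under Assumptions~\ref{ass_problem} and~\ref{ass_schedule}, if $\sum_k t_k = \infty$, then
\begin{equation}
\label{eq_liminf}
\liminf_{k \to \infty} \bigl( f(x_k) - e_k \bigr) \le f^* .
\end{equation}
In particular, the following hold, whether $f^*$ is finite or $-\infty$.
\begin{enumerate}
\item If $t_k = t$ for all $k$, then
\[
\liminf_{k \to \infty} f(x_k) \le f^* + \left( 2D - \tfrac32 \right) m^2 C^2 t .
\]
\item If $t_k \to 0$ and $\sum_k t_k = \infty$, then $\liminf_{k \to \infty} f(x_k) = f^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
If \eqref{eq_liminf} fails, there are $y \in X$ and $\delta > 0$ such that $f(x_k) - e_k \ge f(y) + \delta$ for all large $k$.
By \eqref{eq_step}, the nonnegative quantity $\|x_k - y\|^2$ falls by at least $2\delta t_k$ at each such $k$, contradicting $\sum_k t_k = \infty$.
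In case 1, $e_k = (2D - \frac32) L^2 t$ for $k \ge D - 1$.
In case 2, $e_k \to 0$ and $f(x_k) \ge f^*$.
\end{proof}

For square-summable step sizes, the iterates themselves converge.

\begin{proposition}
\label{prop_iterates}
Under Assumptions~\ref{ass_problem} and~\ref{ass_schedule}, if $\sum_k t_k = \infty$, $\sum_k t_k^2 < \infty$ and $X^* \ne \emptyset$, then $\{x_k\}$ converges to a point of $X^*$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $\sum_k t_k t_{k-j} \le \sum_k t_k^2$ for each $j$.
Hence $r_k = 2 \sum_{s \ge k} t_s e_s$ is finite and tends to $0$.
By \eqref{eq_step}, for each $y \in X^*$ the sequence
\begin{equation}
\label{eq_monotone}
\|x_k - y\|^2 + r_k, \qquad k \ge D - 1,
\end{equation}
is nonincreasing, so $\{x_k\}$ is bounded.
By Proposition~\ref{prop_values}(2), it has a convergent subsequence along which $f(x_k) \to f^*$.
The limit $\bar x$ lies in $X^*$, as $X$ is closed and $f$ is continuous.
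For $y = \bar x$, the monotone sequence \eqref{eq_monotone} tends to $0$ along this subsequence, and therefore tends to $0$.
Thus $x_k \to \bar x$.
\end{proof}

Taking $D = W$, we obtain all the convergence results of \cite{SGM}.
Proposition~\ref{prop_values}(1) gives both cases of their Proposition 2.7, with the factor $2W + \frac12$ lowered to $2W - \frac32$.
Propositions~\ref{prop_values}(2) and~\ref{prop_iterates} give their Propositions 2.8 and 2.9 without the hypothesis $t_k \ge t_{k+1}$.

The authors of \cite{SGM} remark that a bound which worsens with more memory is counter-intuitive, and they expect that it can be improved.
For a fixed schedule, the bound in Proposition~\ref{prop_values}(1) is the same for every $W \ge D$.
This includes $W = \infty$, the memory size used in their experiments.

\section{Example}
\label{sec_example}

This section is not needed for the convergence proof.
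It shows that the linear dependence on $D$ in Proposition~\ref{prop_values}(1) cannot be avoided.
We use the maximum of the coordinates, a standard source of lower bounds in nonsmooth optimization \cite{Nesterov}.

Let $n \ge 4$, write $x = (x^1, \ldots, x^n)$, and take
\[
X = \{ x \mid x^1 + \cdots + x^n = 0 \}, \qquad f_i(x) = C \max_j x^j \quad (i = 1, \ldots, m).
\]
Assumption~\ref{ass_problem} holds and $f^* = 0$.
Let $W = D$ and $t_k = t$.
Evaluate all components when $D$ divides $k$, and none otherwise.
Put $d = DtL/n$ and start from the point with coordinates $x_0^j = (j - \frac{n+1}{2}) d$.

Suppose that $D$ divides $k$ and that $x_k$ is a rearrangement of $x_0$, with its largest coordinate in position $j$.
In iterations $k, \ldots, k + D - 1$ the model is $x \mapsto L x^j$.
Each of these iterations lowers coordinate $j$ by $(n-1)tL/n$ and raises every other coordinate by $tL/n$.
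In total, the largest coordinate falls by $(n-1)d$ and the others rise by $d$, so $x_{k+D}$ is again a rearrangement of $x_0$.
The second largest coordinate of $x_k$ equals $(n-3)d/2$ and only rises during these iterations.
By induction,
\[
f(x_k) - f^* \ge \frac{(n-3)Ld}{2} = \left( 1 - \frac3n \right) \frac{D}{2}\, m^2 C^2 t \qquad \text{for all } k \ge 0 .
\]
Among bounds that hold in every dimension and for every $W \ge D$, the factor $2D - \frac32$ is therefore optimal for $D = 1$, and within a factor of four of optimal for every $D$.

\section{Conclusion}
\label{sec_conclusion}

We derived the convergence of the incremental cutting-plane method from one inequality for a proximal step.
Three properties of the component models were used: they are convex and $C$-Lipschitz, they lie below the components, and they are exact at some recent iterate.
The proof therefore applies unchanged to any rule for deleting cuts which, from iteration $D - 1$ on, leaves each component with a cut of age less than $D$.

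\end{document}
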